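# Optimal accumulated tracking error of constrained Model Predictive Control with an inexact Gated Recurrent Unit model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust Model Predictive Control (MPC) based on a contracting Gated Recurrent Unit model satisfies its constraints, but the modelling error generally leaves an offset. We determine how small the accumulated tracking error can be made when the modelling error obeys an amplitude bound and no small-gain or monotonicity condition. The plant has $p\ge2$ outputs, exponentially fading memory and a steady-state map of class $C^s$, $s\ge1$, with known bounds. The set-point is attainable and admissible with sufficient margin, and the MPC is initially feasible. For noise-free measurements, we construct a target selector with which the MPC satisfies all constraints and the tracking error is uniformly bounded in $\ell^{q_*}$, where $q_*=1+(p-2)/s$. If the bounds defining the plant class are large enough, this is optimal among deterministic controllers: for every $q\ge1$, the minimax sum of the $q$-th powers of the error over $K$ samples has order $\max\{1,K^{1-q/q_*}\}$. A bounded infinite-horizon quadratic cost can then be guaranteed if and only if $p\le s+2$. The upper bound extends to bounded noise, up to a threshold that vanishes with the noise.

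*Keywords:* Control of constrained systems; Offset-free control; Model-plant mismatch; Fundamental limitations; Neural network models.

## I. Introduction

Model Predictive Control (MPC) [1] is often designed on models learned from data, and recurrent networks are a common choice [2]. For Gated Recurrent Units (GRU), an inequality on the weights ensures Incremental Input-to-State Stability ($\delta$ISS) [3]. On this basis Schimperna and Magni [4] designed a robust MPC in which the whole difference between plant and network is a bounded output perturbation. They obtain constraint satisfaction and Input-to-State Stability with respect to that perturbation. A modelling error, however, does not fade. It leaves an offset, visible in their simulation, and the accumulated tracking cost then grows linearly with time.

The usual remedy, suggested in [4], is to estimate a constant disturbance. Its guarantees on the true plant need information that an amplitude bound does not give. In [5], [6] the offset vanishes provided that the closed loop converges. Kuntz and Rawlings [7] prove convergence for sufficiently small mismatch. The results on low-gain integral control require a monotonicity or contraction property of the steady-state map [8], [9]. Adaptive MPC bounds the accumulated error when the uncertainty is parametric [10]. Closed-loop guarantees under mismatch are named in [2] as an open issue for recurrent models.

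Without such information, removing the offset is a Brouwer fixed point problem. Bisection by topological degree is a classical method for it [11], and its query complexity is known [12], [13]. Global search has also been applied to dynamical plants in extremum seeking [14]. A count of queries does not determine the tracking cost, though. Every trial is paid for at the error that it produces, and moving between trials causes transients. A slow search pays the steady-state error for a long time, while a fast one pays for the transients.

In this paper we find the best possible balance, for plants with $p\ge2$ outputs, exponentially fading memory and a $C^s$ steady-state map. The answer is the critical exponent

$$q_*=1+\frac{p-2}{s}. \tag{1}$$

Given bounds on memory and smoothness, a margin on the set-point and noise-free measurements, a constrained MPC keeps the error bounded in $\ell^{q_*}$ (Theorem 9). When the class is large enough, no deterministic controller does so for an exponent in $[1,q_*)$, and we obtain the exact growth of the cost (Theorem 10, Corollary 11). For Lipschitz plants in this setting, two outputs allow a bounded sum of absolute errors, three allow a bounded quadratic cost, and four allow neither.

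The MPC is that of [4] with a moving target. The target selector combines degree bisection with a covering in the spirit of Whitney's decomposition [15] and with length bounds for semialgebraic sets [16]. The converse uses the query lower bound of Chen and Deng [13]. The new elements are a search whose cost is bounded by the area of the surfaces that it examines, and a family of plants on which this cost is unavoidable.

### A. Notation

We write $|v|$ for the infinity-norm, $\|v\|_A^2=v^\top Av$, $v\circ w$ for the element-wise product and $(t)_+=\max\{t,0\}$. Vector inequalities hold element by element. For $s\ge1$ let $d=\lceil s\rceil-1$. A map has $C^s$ norm at most $\Gamma$ if its derivatives up to order $d$ are bounded by $\Gamma$, and those of order $d$ are $(s-d)$-Hölder with constant $\Gamma$. Thus $s=1$ means Lipschitz. We use the standard properties of the Brouwer degree [17].

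The positive constants $C,c$ may change between lines. They depend on the model, the design data, the bounds $s,\Gamma,\lambda,\bar w_y$ introduced below and the cost exponent. They do not depend on the individual plant, on time or on the noise level.

## II. Control algorithm

The plant has input $u\in\mathbb R^m$ and output $y\in\mathbb R^p$, with $p\ge2$. The constraints are

$$u\in\mathcal U=\{u:|u|\le1\},\qquad Ly\le h. \tag{2}$$

The set-point is $\bar y$ and the tracking error is $e_k=y_k-\bar y$. Performance is measured by $\sum_{k<K}|e_k|^q$, with $q\ge1$.

The controller has three blocks. An open-loop observer runs the GRU model. A robust MPC steers the model output towards $\bar y+v_k$. A target selector reads $e_k$ and chooses the next correction $v_{k+1}$, replacing the disturbance estimator of offset-free MPC. Constraint satisfaction will depend on the selector only through the range and the speed of $v_k$.

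## III. Gated Recurrent Unit model and plant

### A. Incrementally stable model

The model has state $x\in\mathcal X=\{x\in\mathbb R^n:|x|\le1\}$ and equations

$$\begin{aligned}
f(x,u)&=z\circ x+(1-z)\circ\tanh(W_hu+U_h(r\circ x)+b_h),\\
z&=\sigma(W_zu+U_zx+b_z),\qquad r=\sigma(W_ru+U_rx+b_r),\\
g(x)&=U_ox+b_o,
\end{aligned}$$

where $\sigma$ is the logistic function. The set $\mathcal X$ is invariant. Let $\bar\sigma_z=\sigma(\|[W_z\ U_z\ b_z]\|_\infty)$, define $\bar\sigma_r$ likewise, and let $\bar\phi_h=\tanh\|[W_h\ U_h\ b_h]\|_\infty$. Throughout we assume the $\delta$ISS condition of [3]:

$$\nu=\|U_h\|_\infty\Big(\tfrac14\|U_r\|_\infty+\bar\sigma_r\Big)+\frac{1+\bar\phi_h}{4(1-\bar\sigma_z)}\|U_z\|_\infty<1 .$$

**Lemma 1 ([4]).** With $\rho=\bar\sigma_z+(1-\bar\sigma_z)\nu\in(0,1)$, we have $|f(x,u)-f(x',u)|\le\rho|x-x'|$ for all $x,x'\in\mathcal X$ and $u\in\mathcal U$.

Each constant input therefore has a unique equilibrium $\bar x(u)$, which is Lipschitz in $u$. The observer is $\hat x_{k+1}=f(\hat x_k,u_k)$, with $\hat x_0\in\mathcal X$. It is the zero-gain case of the observer in [4].

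### B. Plants compatible with the model

Let $\bar w_y>0$ bound the total output perturbation. Let $\eta\ge0$ bound the part due to noise and to disturbances that do not settle.

**Assumption 2.** There are $\beta>\bar w_y+\eta$ and a Lipschitz map $v\mapsto u_v\in\mathcal U$ on $\mathcal B=\{v\in\mathbb R^p:|v|\le\beta\}$ such that $x_v=\bar x(u_v)$ satisfies $g(x_v)=\bar y+v$.

This assumption concerns only the model. It says that the model can compensate every constant perturbation.

**Definition 3.** Let $s\ge1$, $\Gamma>0$ and $\lambda\in(0,1)$. The class $\mathcal P(s,\Gamma,\lambda,\eta)$ consists of the strictly causal input-output maps with the following properties.

**(P1)** There is $x_0\in\mathcal X$, with $|x_0-\hat x_0|\le\hat e_0$ for a known $\hat e_0$, such that for every input sequence in $\mathcal U$

$$x_{k+1}=f(x_k,u_k),\qquad y_k=g(x_k)+w_{y,k},\qquad |w_{y,k}|\le\bar w_y .$$

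**(P2)** There is a $\Gamma$-Lipschitz map $Y:\mathcal U\to\mathbb R^p$ such that for every input sequence in $\mathcal U$

$$|y_k-Y(u_k)|\le\Gamma\Big(\lambda^k+\sum_{i<k}\lambda^{k-1-i}|u_{i+1}-u_i|\Big)+\eta .$$

**(P3)** The steady-state error $F(v)=Y(u_v)-\bar y$ has $C^s$ norm at most $\Gamma$ on $\mathcal B$.

Property (P1) is the uncertainty model of [4]. Property (P2) holds for exponentially $\delta$ISS plants with bounded state, linear input gain and Lipschitz output map, as one sees by comparing the trajectory with the equilibrium for $u_k$. The controller knows $s,\Gamma,\lambda,\eta$, but neither $Y$ nor the order of the plant.

Applying the constant input $u_v$ in (P1) and (P2) gives

$$|F(v)-v|\le\bar w_y+\eta<\beta\qquad(v\in\mathcal B). \tag{3}$$

Hence $F$ has degree one on $\mathcal B$. It may still have many zeros, flat regions and gains of either sign.

## IV. MPC design

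### A. Robust MPC formulation

Let the $j$-th entry of $c_o$ be the sum of the absolute values in row $j$ of $LU_o$. Let the $j$-th entry of $w_L$ be $\bar w_y$ times the same sum for $L$. Choose a horizon $N\ge1$, positive definite matrices $Q,R$, and $s_f\ge n\lambda_{max}(Q)/(1-\rho^2)$.

**Definition 4 (FHOCP).** The Finite Horizon Optimal Control Problem at time $k$, with $v=v_k$, is

$$\begin{aligned}
\min_{u_{\cdot|k}}\ &\sum_{i=0}^{N-1}\Big(\|x_{i|k}-x_v\|_Q^2+\|u_{i|k}-u_v\|_R^2\Big)+s_f|x_{N|k}-x_v|^2\\
\text{s.t. }\ &x_{0|k}=\hat x_k,\quad x_{i+1|k}=f(x_{i|k},u_{i|k}),\quad u_{i|k}\in\mathcal U,\\
&Lg(x_{i|k})+w_L+c_o\rho^{k+i}\hat e_0\le h\qquad(i=0,\dots,N-1),\\
&|x_{N|k}-x_v|\le\alpha .
\end{aligned}$$

The first input of any minimizer is applied to the plant.

**Assumption 5.** The radius $\alpha>0$ satisfies

$$L(\bar y+v)+w_L+c_o(\alpha+\rho^N\hat e_0)\le h\qquad(v\in\mathcal B), \tag{4}$$

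and the FHOCP is feasible at $k=0$ with $v_0=0$.

Let $L_x$ be a Lipschitz constant of $v\mapsto x_v$, and put $\Delta=(1-\rho)\alpha/L_x$.

**Lemma 6.** Let Assumptions 2 and 5 hold, and let $v_k\in\mathcal B$ and $|v_{k+1}-v_k|\le\Delta$ for all $k$. Then the FHOCP is always feasible, and (2) holds for every plant satisfying (P1). Moreover, there are $G>0$ and $\mu\in(0,1)$ such that the signal

$$\zeta_0=1,\qquad \zeta_{k+1}=\mu\zeta_k+|v_{k+1}-v_k|$$

satisfies, for every plant in $\mathcal P(s,\Gamma,\lambda,\eta)$,

$$|e_k-F(v_k)|\le G\zeta_k+\eta,\qquad |u_{k+1}-u_k|\le G\zeta_{k+1}. \tag{5}$$

**Proof:** See Appendix A.

**Remark 7.** For $\eta=0$, $\beta$ close to $\bar w_y$, small $\alpha$ and large $N$, condition (4) reduces to $L\bar y+2w_L<h$. Up to strictness, this margin is needed by any controller that is safe under (P1) and rejects constant perturbations. Indeed, rejecting the constant $w_y$ that minimizes row $j$ of $Lw_y$ drives row $j$ of $Lg(x_k)$ to that of $L\bar y+w_L$. A late sign change of $w_y$ then adds $w_L$ once more.

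### B. Target selector design

The selector computes $\zeta_k$, so by (5) it knows how reliable each measurement is. To *wait* means to set $v_{k+1}=v_k$. To *move with step $t$* along a curve means to advance by arc length $t$ per sample, the last step being possibly shorter.

Let $a_{max}$ be a bound for $|e_k|$ under (P1). The constants $\kappa$ (small) and $\Lambda$ (large) are fixed in Appendix B, and they satisfy $\kappa a_{max}\le\Delta$ and $d\kappa a_{max}\le\beta$. Define

$$\bar e=100\eta+\eta^{1/s}/\kappa .$$

The following recursive procedure operates on a face $E\subset\mathcal B$, that is, on an axis-parallel cube of dimension $p-1$. Its argument $v\in E$ is the current target, called the *centre*.

**Explore$(v)$.**

1. Wait until $|e_k|\ge100G\zeta_k+\bar e$. Define the *amplitude* $a=|e_k|$, the *radius* $\delta=(a/\Lambda)^{1/s}$ and the step $t=\kappa a$.
2. Let $\tau\in\{-1,1\}^p$ point from $v$ towards the origin in each coordinate, with either sign where the coordinate is zero. For each $i\in\{0,\dots,d\}^p$, move straight to $v+t\,\tau\circ i$ with step $t$, wait until $G\zeta_k\le t^s$, and record $e_k$. Return to $v$ with step $t$. Let $P$ be the least-squares fit of the records by a polynomial map of total degree at most $d$.
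3. Let the *patch* $A$ be the connected component containing $v$ of
$$\{v'\in E:\ |v'-v|\le\delta,\ \ a/2\le|P(v')|\le2a\}.$$
Define the *core* $A^\circ$ in the same way, with strict inequalities.
4. While $A$ contains a point $v'$ outside all the cores built so far on $E$, move to such a point with step $t$ along a shortest curve in $A$, call Explore$(v')$, and move back along the same curve with step $t$.

**Main loop.** Start with $\mathcal B_0=\mathcal B$. At stage $j\ge0$:

1. Split $\mathcal B_j$ into $2^p$ cubes of side $\ell_j=\beta2^{-j}$.
2. For each face of these cubes in turn, move straight to its midpoint with step $\ell_j\Delta/\beta$ and call Explore there.
3. Consider the continuous maps on the union of the faces that are within $a/100$ of $P$ on every patch. Choose as $\mathcal B_{j+1}$ a cube on whose boundary all these maps have the same nonzero degree.

Each call uses at least one sample, and all choices follow fixed rules. If an instruction cannot be executed, the selector waits forever. Whatever the measurements are, the targets stay in $\mathcal B$ and their increments are at most $\Delta$.

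The exploration of a face need not terminate. The next lemma covers that case too.

**Lemma 8.** Let Assumptions 2 and 5 hold and let the plant be in $\mathcal P(s,\Gamma,\lambda,\eta)$. Then every instruction that is reached can be executed, and every cube $\mathcal B_j$ that is reached contains a zero of $F$. The radii of all the patches built on a face of side $\ell$ satisfy

$$\sum\delta^{p-1}\le C\ell^{(p-1)/s}. \tag{6}$$

**Proof:** See Appendix B.

This lemma explains (1). On a patch the error has order $\delta^s$. Crossing the patch at a speed of the same order takes about $\delta^{1-s}$ samples and costs $\delta^{1+s(q-1)}$. This equals the area $\delta^{p-1}$ exactly when $q=q_*$.

### C. Recursive feasibility and performance analysis

**Theorem 9.** Let $p\ge2$ and let Assumptions 2 and 5 hold. With the selector above, the FHOCP is always feasible and (2) holds for every plant satisfying (P1). For every plant in $\mathcal P(s,\Gamma,\lambda,\eta)$,

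$$\sum_{k=0}^\infty\Big[\big(|e_k|-\bar e\big)_+^{q_*}+|u_{k+1}-u_k|^{q_*}\Big]\le C. \tag{7}$$

In particular $\limsup_k|e_k|\le\bar e$. If $\eta=0$, then $e_k\to0$, and $|e_k|$ exceeds any $\varepsilon>0$ at no more than $C\varepsilon^{-q_*}$ samples.

**Proof:** See Appendix C.

The converse applies to every deterministic causal controller with inputs in $\mathcal U$. The controller may depend on $K$ and $q$, may know the initial state, and may ignore the output constraint.

**Theorem 10.** Let $p\ge2$ and $s\ge1$, and let Assumption 2 hold with $\eta=0$. There is $\Gamma_0$, depending on the model and on $s,\bar w_y,\beta$, with the following property. Let $\Gamma\ge\Gamma_0$, $\lambda\in[\rho,1)$ and $q\ge1$. For every controller and every $K\ge1$, some plant in $\mathcal P(s,\Gamma,\lambda,0)$ gives

$$\sum_{k<K}|e_k|^q\ge cK^{1-q/q_*}. \tag{8}$$

This plant is time invariant and noise free. Its output is a Lipschitz function of the last two outputs of the model.

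**Proof:** See Appendix D.

Let $J_q(K)$ be the infimum over deterministic controllers of the supremum of $\sum_{k<K}|e_k|^q$ over $\mathcal P(s,\Gamma,\lambda,0)$.

**Corollary 11.** Under the hypotheses of Theorem 10 and Assumption 5, for every $q\ge1$ and $K\ge1$,

$$c\max\{1,K^{1-q/q_*}\}\le J_q(K)\le C\max\{1,K^{1-q/q_*}\}.$$

One controller, which satisfies (2), attains the upper bound for all $q$ and $K$. In particular, $J_2(K)$ is bounded if and only if $p\le s+2$. Otherwise it has order $K^{(p-2-s)/(p-2+s)}$.

**Proof:** For $q<q_*$ apply Hölder's inequality to (7). For $q\ge q_*$ use (7) and $|e_k|\le a_{max}$. The lower bound follows from (8) at horizons $K$ and $1$. $\square$

**Remark 12.** Some condition on $\Gamma$ is needed in Theorem 10. For $s>1$ and fixed $\Gamma$, a small enough $\bar w_y$ forces $DF$ to be close to the identity, by interpolation between (3) and (P3). That is the regime of low-gain integral action. Theorem 9 has no such restriction.

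## V. Example

Under the hypotheses of Corollary 11, the minimax quadratic cost has the following orders.

| | $p=2$ | $p=3$ | $p=4$ | $p=5$ |
|---|---|---|---|---|
| $s=1$ | $1$ | $1$ | $K^{1/3}$ | $K^{1/2}$ |
| $s=2$ | $1$ | $1$ | $1$ | $K^{1/5}$ |
| $s=3$ | $1$ | $1$ | $1$ | $1$ |

The four-tank benchmark used in [4] has two outputs, and already in this case integral action can fail under (P1). Let $\omega=\bar w_y/5$ and $0<|v^*|\le\omega$. Let $\vartheta$ be a smooth function equal to $\pi$ on $[0,\omega]$ and to $0$ on $[2\omega,\infty)$. With $\mathrm{Rot}$ denoting a plane rotation, consider

$$e_k=F(g(x_k)-\bar y),\qquad F(v)=\mathrm{Rot}\big(\vartheta(\|v-v^*\|_2)\big)(v-v^*).$$

Since $|F(v)-v|\le5\omega$, this plant is in $\mathcal P(s,\Gamma,\rho,0)$ for large $\Gamma$. The only zero of $F$ is $v^*$.

The quasi-static form of constant-disturbance estimation is $v_{k+1}=v_k-k_IF(v_k)$, with $0<k_I<1$ and $v_0=0$. This iteration never reaches $v^*$, because $\|v_{k+1}-v^*\|_2\ge(1-k_I)\|v_k-v^*\|_2$. Near $v^*$ it multiplies the distance by $1+k_I$. Hence $F(v_k)$ does not tend to zero for any such gain.

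Under Assumptions 2 and 5, Theorem 9 gives instead $\sum|e_k|<\infty$ and $\sum|u_{k+1}-u_k|<\infty$. The input therefore converges to a true equilibrium input for $\bar y$.

## VI. Conclusion

For plants with known bounds on memory and smoothness, and set-points with sufficient margin, an amplitude bound on the error of a GRU model suffices to remove the offset under hard constraints. For large enough classes and noise-free measurements, the best accumulated error is governed by the exponent $1+(p-2)/s$, which is attained. The proofs use only the contraction of the model and its Lipschitz regularity, so they apply to other architectures with these properties.

The result describes a limit of performance. The constants are large and grow with $p$, and the selector has not been simulated. The bound (7) limits the number of large errors, but not the time of the last one. The unfavourable plant in Theorem 10 depends on the horizon. Whether the same bounds can be reached without knowing $\Gamma$ and $\lambda$ is left open.

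## Appendix: Proofs

Two published results will be used.

**Lemma 13 ([16, Ch. 4]).** Let $Z\subset\mathbb R^p$ be a Boolean combination of a bounded number of polynomial inequalities of bounded degree. There is a constant $C$, depending only on $p$ and on these bounds, such that $Z$ has at most $C$ connected components. If $Z$ lies in a ball of radius $\delta$, any two points of a component are joined within it by a curve of length at most $C\delta$.

Let $\iota_1,\dots,\iota_p$ be the coordinate unit vectors and $\mathcal G_M=\{-M,\dots,M\}^p$. Call a labelling $\psi:\mathcal G_M\to\{0,\pm\iota_1,\dots,\pm\iota_p\}$ *admissible* if:

- $i-\psi(i)\in\mathcal G_M$ for every $i\in\mathcal G_M$;
- no two points at distance one in the infinity-norm have opposite nonzero labels.

Equivalently, $-\psi$ is bounded and direction preserving in the sense of [13].

**Lemma 14 ([13]).** Let $p\ge2$. Every admissible labelling has a zero. There is $c_p>0$ such that, for all large $M$, every deterministic algorithm that finds a zero makes at least $c_pM^{p-1}$ queries on some admissible labelling.

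### A. Proof of Lemma 6

*Recursive feasibility.* By (4),

$$|x-x_v|\le\alpha,\quad k\ge N\quad\Longrightarrow\quad Lg(x)+w_L+c_o\rho^k\hat e_0\le h. \tag{9}$$

At time $k+1$, take as candidate the shifted optimal sequence followed by $u_{v_k}$. Since $\hat x_{k+1}=x^*_{1|k}$, its predicted states are the shifted optimal ones. The output constraints are inherited, and the last one follows from (9). The terminal state is within $\rho\alpha+L_x\Delta=\alpha$ of $x_{v_{k+1}}$. The candidate is therefore feasible.

*Constraints.* Lemma 1 gives $|x_k-\hat x_k|\le\rho^k\hat e_0$. Hence $Ly_k\le Lg(\hat x_k)+c_o\rho^k\hat e_0+w_L\le h$.

*Tracking of the target.* Let $V_k$ be the optimal cost and $D_k=|\hat x_k-x_{v_k}|$. By the choice of $s_f$, the cost of the candidate relative to the old target is at most $V_k-\lambda_{min}(Q)D_k^2$. The square root of the cost is a norm of the deviations from the target, so

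$$\sqrt{V_{k+1}}\le\sqrt{V_k-\lambda_{min}(Q)D_k^2}+C|v_{k+1}-v_k| .$$

Let $k\ge N$. If $D_k\le\alpha$, the constant input $u_{v_k}$ is feasible by (9), and its cost is at most $s_fD_k^2$. If $D_k>\alpha$, then $V_k\le CD_k^2$ because the cost is bounded. Thus there is $\theta\in(0,1)$ with

$$\sqrt{V_{k+1}}\le\theta\sqrt{V_k}+C|v_{k+1}-v_k|\qquad(k\ge N).$$

Choose $\mu\in(\max\{\theta,\lambda\},1)$. Since $V_0,\dots,V_N$ are bounded, $\sqrt{V_k}\le C\zeta_k$ for all $k$. Hence $|u_k-u_{v_k}|\le C\zeta_k$, and so $|u_{k+1}-u_k|\le C\zeta_{k+1}$.

For $i<k$ we have $\zeta_{i+1}\le\mu^{-(k-1-i)}\zeta_k$, and also $\lambda^k\le\zeta_k$. The bracket in (P2) is therefore at most $C\zeta_k$. Adding $|Y(u_k)-Y(u_{v_k})|\le C\zeta_k$ proves (5). $\square$

### B. Proof of Lemma 8

*Local accuracy.* Step 1 and (5) give

$$\big||F(v)|-a\big|\le a/100,\qquad \eta\le t^s . \tag{10}$$

Each record in step 2 is thus within $2t^s$ of the value of $F$. Let $T$ be the Taylor polynomial of $F$ at $v$ of degree $d$. By (P3), $|F(v')-T(v')|\le C|v'-v|^s$, so each record is within $Ct^s$ of the value of $T$.

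In the variable $\tau\circ(v'-v)/t$, the fit is a fixed linear operator that reproduces polynomials of degree at most $d$. In this variable, the coefficients of $P-T$ are therefore at most $Ct^s$. For $v'\in\mathcal B$ with $|v'-v|\le\delta$ we obtain

$$|F(v')-P(v')|\le Ct^s(1+\delta/t)^d+C\delta^s\le C_1(t+\delta)^s ,$$

where $C_1$ does not depend on $\kappa$ or $\Lambda$. Also

$$(t+\delta)^s\le2^s\big(\kappa^sa_{max}^{s-1}+\Lambda^{-1}\big)a .$$

We fix $\kappa$ small and $\Lambda$ large enough that

$$|F(v')-P(v')|\le a/100\qquad(v'\in\mathcal B,\ |v'-v|\le\delta). \tag{11}$$

By (10) and (11), the centre belongs to its core, and

$$0.49a\le|F|\le2.01a\quad\text{on }A. \tag{12}$$

By Lemma 13, the curves in step 4 exist and have length at most $C\delta$.

*Correctness of the bisection.* Suppose that the first call on a face $E$ returns. Then finitely many patches were built, and each lies in the union $O$ of the cores. The cores are open in $E$, and the closure of a core lies in its patch. So $O$ is nonempty, open and closed in $E$, which gives $O=E$.

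Suppose that all the faces of a stage are completed. The maps considered in the main loop form a convex set, which contains the restriction of $F$ by (11). None of them vanishes, since $|P|\ge a/2$ on each patch. By homotopy invariance they all have the degree of $F$ on each of the $2^p$ cubes.

By (3), the degree on $\mathcal B_0$ is one. By additivity and induction, a cube of nonzero degree exists at every stage, and it contains a zero of $F$. As $F$ is Lipschitz,

$$|F|\le C\ell_j\quad\text{on }\mathcal B_j . \tag{13}$$

*Number of centres at one scale.* Fix $b>0$ and a box $S\subset E$ of diameter at most $\frac12(b/\Lambda)^{1/s}$. Consider the centres in $S$ with amplitude in $[b,1.1b)$. If there are any, let $P_1$ be the polynomial of one of them, and put

$$Z=\{v'\in S:\ 0.9b\le|P_1(v')|\le1.2b\}.$$

By (10) and (11), all these centres lie in $Z$. By (11), the polynomial $P$ of any of them differs from $P_1$ by at most $0.022b$ on $S$. Hence $a/2<|P|<2a$ on $Z$, and the component of $Z$ containing a centre lies in the core of that centre.

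A new centre is never chosen in an earlier core. So these centres lie in distinct components of $Z$, and by Lemma 13 there are at most $C$ of them. Covering by boundedly many boxes and amplitude intervals gives the following.

**(N)** For fixed $H\ge1$ and any $\delta_0>0$, a subset of $E$ of diameter at most $H\delta_0$ contains at most $C(H)$ centres with radius in $[\delta_0/H,H\delta_0]$.

*Patches with $\delta>\ell$.* By (10) and (13), $\delta\le C\ell^{1/s}$. By (N), each dyadic range of radii above $\ell$ contains boundedly many patches. Their contribution to (6) is a geometric sum, bounded by $C\ell^{(p-1)/s}$.

*Patches with $\delta\le\ell$.* Take a cube $S\subset E$ of dimension $p-1$ and side $\delta$ containing the centre. The maximum $m_S$ of $|P|$ on $S$ is at least $0.98a$. By Markov's inequality for polynomials, $P$ has Lipschitz constant at most $Cm_S/\delta$ on $S$. Hence there is a cube $D\subset S$ of side $\gamma\delta$ on which $|P|\ge m_S/2$, where $\gamma\in(0,1]$ depends only on $p$ and $d$. By (11),

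$$|F|\ge0.48a\quad\text{on }D .$$

Let $D'$ be the cube concentric with $D$ of half the side.

Suppose that the cubes $D_1'$ and $D_2'$ of two patches meet, and that $\delta_2\le\gamma\delta_1/4$. The second centre is within $\delta_2$ of $D_1'$, so it lies in $D_1$. Then $1.01a_2\ge0.48a_1$, which implies $\delta_2\ge0.47\delta_1$. This is a contradiction.

So all the cubes $D'$ containing a given point have radii within a factor $4/\gamma$ of each other. Their centres are within one radius of that point. By (N), their number is at most $C$. Integrating over $E$,

$$\sum_{\delta\le\ell}(\gamma\delta/2)^{p-1}\le C\ell^{p-1}\le C\ell^{(p-1)/s}.$$

Neither estimate assumes that the number of patches is finite. This proves (6). $\square$

### C. Proof of Theorem 9

Feasibility and constraint satisfaction follow from Lemma 6. Put $q=q_*\ge1$.

*Passive samples.* Call a sample *passive* if the selector waits in step 1, or if it waits in step 2 while $\zeta_k>a$. In the first case $(|e_k|-\bar e)_+\le100G\zeta_k$. In the second case $|F(v_k)|\le Ca\le C\zeta_k$, because $v_k$ is within $d\kappa a$ of the centre. Together with (5), this shows that every passive sample satisfies

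$$v_{k+1}=v_k,\qquad (|e_k|-\bar e)_+\le C\zeta_k . \tag{14}$$

*Active samples.* We show that the other samples, called *active*, satisfy

$$\sum_{k\text{ active}}\big(|F(v_k)|^q+|v_{k+1}-v_k|^q\big)\le C. \tag{15}$$

Consider a call with amplitude $a$ and radius $\delta$. Since $a\le a_{max}$, we have $\delta/a=\Lambda^{-1/s}a^{1/s-1}\ge c$.

The end of step 1, and the movements and records of step 2, take at most $C$ samples. At each point of step 2, the active waiting reduces $\zeta_k$ geometrically from at most $a$ to $t^s/G$. Its duration is at most

$$C+C(s-1)\log(a_{max}/a)\le C\delta/a .$$

A round trip in step 4 takes at most $C\delta/a$ samples. During all these samples, $|F(v_k)|+|v_{k+1}-v_k|\le Ca$, by (10), (12) and the Lipschitz continuity of $F$. Thus steps 1 and 2 together, and each round trip, contribute to (15) at most

$$C\frac{\delta}{a}\,a^q=C\delta^{1+s(q-1)}=C\delta^{p-1}.$$

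Charge each round trip to the call that it starts. By (10) and (12), the radius of that call is comparable to $\delta$. At most one call in the whole run never leaves step 1, and the trip to it is charged to its parent. Each patch is then charged at most $C\delta^{p-1}$. By Lemma 8, a face of stage $j$ contributes at most $C\ell_j^{(p-1)/s}$.

A stage has boundedly many faces. The transfer to each face takes at most $C$ samples and stays in $\mathcal B_{\max\{j-1,0\}}$. By (13) it contributes at most $C\ell_j^q$. The series $\sum_j\big(\ell_j^{(p-1)/s}+\ell_j^q\big)$ converges, which proves (15).

*Conclusion.* By (14) and (15), the target increments are bounded in $\ell^q$. Young's convolution inequality then gives $\sum_k\zeta_k^q\le C$. At active samples, (5) and $\eta\le\bar e$ give

$$(|e_k|-\bar e)_+\le|F(v_k)|+G\zeta_k .$$

Combining this with (14), (15) and the second inequality of (5) proves (7). The last statements of the theorem are immediate from (7). $\square$

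### D. Proof of Theorem 10

*Interpolation of a labelling.* Let $\omega=\bar w_y/5$. For a large integer $M$, put $\delta=\omega/M\le1$ and $a=\delta^s\le\delta$.

Extend an admissible labelling $\psi$ to $\mathbb Z^p$ as follows. For $i\notin\mathcal G_M$, let $\psi(i)=\operatorname{sign}(i_{(j)})\,\iota_j$, where $j$ is the first index with $|i_{(j)}|>M$. Neighbouring points still have no opposite labels. Indeed, a neighbour of a point with $i_{(j)}>M$ has $j$-th coordinate at least $M$. It cannot carry the label $-\iota_j$, by admissibility if it lies in $\mathcal G_M$ and by the extension rule otherwise. The negative case is symmetric.

Fix a smooth $\varphi\ge0$, supported in $(-1,1)^p$, whose integer translates sum to one. Set

$$\Theta(t)=\sum_{i\in\mathbb Z^p}\varphi(t-i)\psi(i).$$

The derivatives of $\Theta$ are bounded independently of $M$ and $\psi$, and $|\Theta|\le1$. On a half-open unit cell, $\Theta$ depends only on the labels of its $2^p$ vertices. If none of them is zero, no cancellation occurs, so $\|\Theta\|_1=1$ and $|\Theta|\ge1/p$.

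Let $\Phi_0$ apply to each coordinate a smooth odd function that vanishes on $[0,2\omega]$, lies between $0$ and $t$ at every $t\ge0$, and equals $t$ for $t\ge3\omega$. Then $|\Phi_0(\xi)-\xi|\le3\omega$.

Where $\Phi_0(\xi)\ne0$, all the labels contributing to $\Theta(\xi/\delta)$ come from the extension. There, each nonzero coordinate of $\Theta(\xi/\delta)$ or of $\Phi_0(\xi)$ has the sign of the same coordinate of $\xi$. Consequently

$$|\Phi_0(\xi)+b\,\Theta(\xi/\delta)|\ge b\,|\Theta(\xi/\delta)|\qquad(\xi\in\mathbb R^p,\ b\ge0). \tag{16}$$

*The plants.* Take $x_0=\hat x_0$, write $\xi_k=g(x_k)-\bar y$ and $\xi_{-1}=\xi_0$, and define

$$e_k=\Phi_0(\xi_k)+(a+m_k)\,\Theta(\xi_k/\delta),\qquad m_k=\min\{|\xi_k-\xi_{k-1}|,\delta\}. \tag{17}$$

The output perturbation is at most $3\omega+2\delta\le\bar w_y$, so (P1) holds.

Let $\Phi=\Phi_0+a\,\Theta(\cdot/\delta)$ and $Y(u)=\bar y+\Phi\big(g(\bar x(u))-\bar y\big)$. Since $a=\delta^s$, the Lipschitz constant of $\Phi$ and its $C^s$ norm on $\mathcal B$ are bounded independently of $M$ and $\psi$. We have $F=\Phi$ on $\mathcal B$, so (P3) holds for large $\Gamma$.

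Let $\chi_k$ be the bracket in (P2) with $\lambda=\rho$. Lemma 1 gives

$$|x_{k+1}-\bar x(u_{k+1})|\le\rho|x_k-\bar x(u_k)|+C|u_{k+1}-u_k|,$$

and hence $|x_k-\bar x(u_k)|\le C\chi_k$. For $k\ge1$ it also gives

$$|x_k-x_{k-1}|\le2|x_{k-1}-\bar x(u_{k-1})|\le C\chi_k .$$

Therefore $|y_k-Y(u_k)|\le C|x_k-\bar x(u_k)|+m_k\le C\chi_k$, which is (P2) with $\eta=0$. All the plants (17) thus belong to $\mathcal P(s,\Gamma_0,\rho,0)$ for one constant $\Gamma_0$.

*Reduction to queries.* Fix a controller. Let $k^*$ be the first sample, possibly infinite, at which the cell containing $\xi_k/\delta$ has a vertex labelled zero. By (16),

$$|e_k|\ge(a+m_k)/p\qquad(k<k^*). \tag{18}$$

Consider the algorithm that simulates the closed loop for $K$ samples. At each sample it queries the vertices of the current cell that lie in $\mathcal G_M$ and have not yet been queried. These labels determine $y_k$, so the simulation is exact. The algorithm stops when it sees a zero. If it has seen none after $K$ samples, it queries the rest of the grid.

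By Lemma 14, there is a labelling on which this algorithm makes at least $c_pM^{p-1}$ queries. We use the corresponding plant and distinguish two cases.

If $k^*\ge K$, then (18) gives a cost of at least $K(a/p)^q$.

If $k^*<K$, at least $2^{-p}c_pM^{p-1}-1$ distinct cells are visited before $k^*$. A fraction at least $2^{-p}$ of them have the same coordinate parities. In the variable $\xi$, such cells are at mutual distance at least $\delta$. Between the first visits to two of them, the sum of the $m_k$ is at least $\delta$. For large $M$ it follows that

$$\sum_{k<k^*}m_k\ge c\,\delta M^{p-1}.$$

Since $(a+m_k)^q\ge a^{q-1}m_k$, inequality (18) gives a cost of at least $c\,a^{q-1}\delta M^{p-1}$.

In both cases,

$$\sum_{k<K}|e_k|^q\ge c\,\delta^{sq}\min\big\{K,\ \delta^{-(s+p-2)}\big\}.$$

Choose $M=M_0+\lceil K^{1/(s+p-2)}\rceil$, with $M_0$ a large fixed constant. Then $\delta$ has order $K^{-1/(s+p-2)}$, and the right-hand side has order $K^{1-sq/(s+p-2)}=K^{1-q/q_*}$. This proves (8). $\square$
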